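# A Square-Root Law for Detecting Dependence among Many Stationary Time Series

Claude

*Autonomous unpublished manuscript*

We determine when dependent pairs can be identified among $m\times n$ time series of length $T$, assuming only stationarity. Such records cannot support p-values much below $1/T$, so the Benjamini–Hochberg method needs of order $mn/T$ discoveries before it makes any. We give a procedure that controls the false discovery rate at level $q$ for every sample size and can need only of order $\sqrt{mn/T}$. Suppose the dependence involves fractions $f_X$ and $f_Y$ of the two families, arranged in many groups with correlations bounded away from zero. The procedure then finds every dependent pair once $\sqrt{f_Xf_YT}$ exceeds a constant multiple of $1/q$. This threshold is optimal up to the constant: below it, no valid procedure reliably reports anything, even if the dependent series are identical. The weaker claim that two series belong to the same independent block has no such threshold.

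Many experiments record thousands of autocorrelated series in order to learn which pairs are dependent. For one pair, the shift test (Harris, 2020; Yuan and Shou, 2024) bounds the false positive rate at every sample size, provided one series is stationary. Later work has analyzed time shifts for coincidence detection (Liang et al., 2025) and obtained consistency against broad alternatives (Yao and Zhou, 2026), again for two series. Methods designed for many pairs typically rely on asymptotics with independent or weakly dependent time steps (e.g. Cai and Liu, 2016).

Running the shift test on every pair meets an obstacle. With shifts of up to $N<T/2$ steps, its smallest p-value is $1/(N+1)$. The procedure of Benjamini and Hochberg (1995) therefore reports either nothing or at least $mn/(q(N+1))$ pairs. A different pairwise test would not help, since every valid p-value has a floor of order $1/T$ (Appendix).

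Here we show that part of this cost can be avoided by examining the series together, and that the rest cannot. The main tool is an inequality for the total score of all independent pairs, which grows with the square root of the number of hypotheses.

## The test framework

Consider two families of series, $X^1,\dots,X^m$ and $Y^1,\dots,Y^n$, observed for $T$ steps and taking values in arbitrary sets. The $Y$ family must be jointly stationary. The $X$ family is unrestricted, and any dependence within a family is allowed. A pair $(i,j)$ is *null* if $X^i$ and $Y^j$ are independent. The false discovery rate (FDR) is the expected fraction of reported pairs that are null, counted as 0 when none are reported.

The user chooses how to map a segment of $D=T-2N$ steps to a unit vector in a Hilbert space, so that association is measured by an inner product. Pearson and Spearman correlation have this form. So does the alignment of centered kernel matrices, which applies to values in any sets. Integer powers of such measures are inner products of tensor powers, and suppress chance correlations (as in Valiant, 2015).

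Let $x_i$ be the vector for the central segment $(X^i_t)_{t=N}^{T-N-1}$. Let $y_j(s)$ be the vector for the corresponding segment of $Y^j$ shifted by $s$ steps, and write $y_j=y_j(0)$. We compute

$$a_i=\sum_{i'=1}^m|\langle x_i,x_{i'}\rangle|,\qquad b_j=\sum_{j'=1}^n\sum_{s=-N}^N|\langle y_j,y_{j'}(s)\rangle|,\qquad S_{ij}=\frac{\langle x_i,y_j\rangle^2}{\sqrt{a_ib_j}}.$$

The score $S_{ij}$ is discounted if $X^i$ resembles other members of its family, or if $Y^j$ resembles members of its family at any shift. We prove that

$$\mathbb E\sum_{(i,j)\text{ null}}S_{ij}\le c,\qquad\text{where } c=4\sqrt{\frac{mn}{N+1}}. \tag{1}$$

The procedure finds the largest $k\ge1$ for which at least $k$ scores reach $c/(qk)$, and reports the pairs with those scores. If there is no such $k$, it reports nothing. This is the e-BH rule (Wang and Ramdas, 2022), in the form that needs only a bound on a sum of expectations (Ren and Barber, 2024). By (1), its FDR is at most $q$. To test all pairs within one population, take $Y=X$ and give the unordered pair $\{i,j\}$ the score $S_{ij}+S_{ji}$.

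To describe the power, suppose the dependence between the families is confined to $J$ independent groups. Together the groups contain fractions $f_X$ and $f_Y$ of the two families. Suppose also that $m$ and $n$ grow at most polynomially in $T$, that memory is short, and that correlations within groups are at least a fixed $\rho>0$. We prove the following (Appendix).

- If $\sqrt{f_Xf_YT}\ge C/q$, the procedure reports every dependent pair with probability tending to 1. The constant $C$ depends on $\rho$, the memory and the growth exponent.
- If $\sqrt{f_Xf_YT}\le 1/(300q)$, every procedure with FDR at most $q$ reports nothing with probability above one half, when the series are listed in random order. Here we take $q\le0.05$, $J\ge1/q$ and $f_X,f_Y\le1/2$.

The threshold for $f_Xf_YT$ is thus of order $1/q^2$. Benjamini–Hochberg applied to pairwise p-values needs order $J/q$, which grows without bound with the number of groups.

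A weaker conclusion is available below the threshold. The series always have a finest partition into mutually independent *blocks* (Ryabko, 2017). Two series in one block may be independent of each other, but are connected through the rest of the block. Let $V_{ij}(s)$ be any measure of association between the central segment of $X^i$ and the segment of $Y^j$ shifted by $s$. Following Westfall and Young (1993), put $W_s=\max_{i,j}V_{ij}(s)$. We *link* $i$ and $j$ if $W_s\ge V_{ij}(0)$ for at most $\alpha(N+1)/4$ of the shifts $-N,\dots,N$. The probability that any link joins different blocks is at most $\alpha$. This test can detect a single pair with correlation of order $\sqrt{\log(mnT)/T}$.

### Example

The three results can be compared by direct calculation. Take $m=n=10^6$, $T=4\times10^6$, $N+1=10^6$ and $q=0.1$. Each series consists of fair $\pm1$ coin tosses. All are independent, except that $J$ of the $Y$ series are exact copies of $J$ different $X$ series. We measure association by the eighth power of the average product of two segments.

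Apart from the comparison of a segment with itself, each average entering $a_i$ or $b_j$ is a mean of $D$ independent signs. By Hoeffding's inequality it exceeds $0.007$ in magnitude with probability at most $2e^{-49}$. There are about $2\times10^{18}$ such averages, so with probability above 0.99 none does. Every copied pair then scores above $0.9999$.

Since $c=4000$, the procedure reports all the copies if $J=41{,}000$. Benjamini–Hochberg with shift p-values cannot report a list shorter than $10^7$.

If instead $J=100$ and the positions of the copies are random, no valid procedure reports anything with probability above $1/3$ (Theorem 7). The linking test, in contrast, finds the copies even if $J=1$.

### Discussion

We have identified, up to a constant, how widespread strong dependence must be before stationarity alone allows it to be assigned to particular pairs. What matters is the fraction of series involved. Within one population, that fraction must be at least of order $1/\sqrt T$, however strong the dependence.

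The barrier arises because independence of each pair does not imply independence of the families. A stationary system can usually show a convincing set of synchronized series, and restore exact pairwise independence through its behavior on rare occasions. A single record does not reveal those occasions. Independence of blocks excludes this possibility, which is why the linking test escapes the barrier.

Our power guarantee contains a factor $\rho^{-2p}$, where $p$ is the power applied to the correlations. The procedure is therefore most useful for long records and strong dependence. We have not determined the threshold when $\rho$ tends to zero or the number of series grows faster than polynomially. Error control holds in these cases too, and for any association measure chosen in advance.

# Appendix

We first prove (1) and FDR control, then the power guarantee, the matching lower bound, and the properties of the linking test. Value sets are standard Borel spaces, all maps are measurable, and $I$ denotes an indicator.

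**Definition.** Let $x_1,\dots,x_m$ be random unit vectors in a separable real Hilbert space. Let $(y_1(s),\dots,y_n(s))_{s\in\mathbb Z}$ be a stationary sequence of $n$-tuples of unit vectors in the same space. Define $a_i$, $b_j$ and $S_{ij}$ as in the main text, and more generally

$$b_j(s)=\sum_{j'=1}^n\sum_{r=-N}^N|\langle y_j(s),y_{j'}(s+r)\rangle|.$$

Let $\mathcal N$ be the set of $(i,j)$ for which $x_i$ and $y_j$ are independent. It contains every null pair.

The first lemma is Selberg's inequality from the theory of the large sieve (Bombieri, 1971).

**Lemma 1.** *Let $w_1,\dots,w_K$ be unit vectors, and let $c_k\ge\sum_l|\langle w_k,w_l\rangle|$. Then $\sum_k\langle w_k,h\rangle^2/c_k\le\|h\|^2$ for every vector $h$.*

**Proof.** Put $t_k=\langle w_k,h\rangle/c_k$. Since $|t_kt_l|\le(t_k^2+t_l^2)/2$, we have $\|\sum t_kw_k\|^2\le\sum c_kt_k^2$. Hence $0\le\|h-\sum t_kw_k\|^2\le\|h\|^2-\sum c_kt_k^2$. ∎

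The next lemma averages a deterministic bound over a window, as Harris (2020) did for local maxima.

**Lemma 2.** *For every fixed vector $h$,*

$$\mathbb E\sum_j\frac{\langle y_j,h\rangle^2}{b_j}\le\frac{\|h\|^2}{N+1}.$$

**Proof.** Any two shifts in $\{0,\dots,N\}$ differ by at most $N$. Lemma 1 therefore applies to the vectors $y_j(s)$ with these shifts and the numbers $b_j(s)$, giving

$$\sum_{s=0}^N\sum_j\frac{\langle y_j(s),h\rangle^2}{b_j(s)}\le\|h\|^2.$$

By stationarity, the $N+1$ inner sums have the same expectation. ∎

**Theorem 3.** *We have $\mathbb E\sum_{(i,j)\in\mathcal N}S_{ij}\le4\sqrt{mn/(N+1)}$. The right side cannot be reduced by a factor larger than $4\sqrt2$.*

**Proof.** Define positive operators by $B_jh=\mathbb E[\langle y_j,h\rangle y_j]$, and let $B=\sum_jB_j$. Since $B$ has trace $n$, it has an orthonormal eigenbasis $(h_k)$ with eigenvalues $\mu_k\ge0$ summing to $n$. The numbers $\xi_k=\sum_i\mathbb E\langle x_i,h_k\rangle^2$ sum to $m$.

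Fix $\kappa>0$. For $\lambda>0$, put

$$F(\lambda)=\mathbb E\sum_{(i,j)\in\mathcal N}\langle x_i,y_j\rangle^2\,I\big(\sqrt{a_ib_j}\le\kappa\lambda\big).$$

Because $\int_0^\infty I(w\le\kappa\lambda)\,d\lambda/(\kappa\lambda^2)=1/w$ for $w>0$,

$$\mathbb E\sum_{\mathcal N}S_{ij}=\int_0^\infty\frac{F(\lambda)}{\kappa\lambda^2}\,d\lambda. \tag{2}$$

Let $\Pi$ be the projection onto the span of the $h_k$ with $\mu_k>\lambda$, and let $\Pi^\perp$ be its complement. These projections are not random. We bound separately the two terms in

$$\langle x_i,y_j\rangle^2\le2\langle x_i,\Pi y_j\rangle^2+2\langle\Pi^\perp x_i,y_j\rangle^2.$$

For the first term we use stationarity. Bound the indicator by $\kappa^2\lambda^2/(a_ib_j)$, extend the sum to all pairs, and apply Lemma 1 to the $x_i$:

$$\sum_{i,j}\langle x_i,\Pi y_j\rangle^2I\big(\sqrt{a_ib_j}\le\kappa\lambda\big)\le\kappa^2\lambda^2\sum_j\frac1{b_j}\sum_i\frac{\langle x_i,\Pi y_j\rangle^2}{a_i}\le\kappa^2\lambda^2\sum_j\frac{\|\Pi y_j\|^2}{b_j}.$$

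By Lemma 2, applied to each $h_k$ in the range of $\Pi$, the expectation is at most $\kappa^2\lambda^2\,\#\{k:\mu_k>\lambda\}/(N+1)$.

For the second term we drop the indicator and use independence. If $(i,j)\in\mathcal N$, then

$$\mathbb E\langle\Pi^\perp x_i,y_j\rangle^2=\mathbb E\langle\Pi^\perp x_i,B_j\Pi^\perp x_i\rangle.$$

The right side is nonnegative for every pair, so its sum over $\mathcal N$ is at most

$$\sum_i\mathbb E\langle\Pi^\perp x_i,B\,\Pi^\perp x_i\rangle=\sum_{k:\,\mu_k\le\lambda}\mu_k\xi_k.$$

Now substitute both bounds in (2). We have $\int_0^\infty\#\{k:\mu_k>\lambda\}\,d\lambda=n$, and $\int_{\mu}^\infty\mu\lambda^{-2}d\lambda=1$ for $\mu>0$. Thus

$$\mathbb E\sum_{\mathcal N}S_{ij}\le\frac{2\kappa n}{N+1}+\frac{2m}{\kappa}.$$

Taking $\kappa=\sqrt{m(N+1)/n}$ proves the bound.

If all the vectors equal one fixed unit vector, every pair lies in $\mathcal N$ and the scores sum to $\sqrt{mn/(2N+1)}$. This proves the last claim. ∎

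**Corollary.** *If the $Y$ family is jointly stationary, the procedure has FDR at most $q$, for all $m$, $n$ and $T$.*

**Proof.** When the procedure selects $k$, it reports at least $k$ pairs. The fraction that are null is then at most

$$\frac1k\sum_{\mathcal N}I\big(S_{ij}\ge c/(qk)\big)\le\frac qc\sum_{\mathcal N}S_{ij}.$$

Take expectations and apply Theorem 3. The same argument applies to unordered pairs with scores $S_{ij}+S_{ji}$. ∎

We turn to power. Let all the series be real-valued and jointly stationary, with a law that may change as $T\to\infty$. Take $N=\lfloor T/4\rfloor$, and let the inner products be $p$th powers of Pearson correlations. A constant segment is mapped to any fixed unit vector. Write $\rho_{ij}$ for the population correlation of $X^i_t$ and $Y^j_t$. Define $a_i^*$ and $b_j^*$ like $a_i$ and $b_j$, with population correlations in place of sample correlations.

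**Theorem 4.** *Fix $d,\gamma,\rho>0$ and an integer $p>(d+1)/\gamma$. Suppose $m,n\le T^d$. Suppose also that, with probability tending to 1, every sample correlation used by the procedure is within $T^{-\gamma}$ of its population value. Let $E$ be a set of pairs on which $|\rho_{ij}|\ge\rho$ and $a_i^*b_j^*\le\Gamma^2$. If*

$$|E|\ge\frac{9\Gamma}{q\rho^{2p}}\sqrt{\frac{mn}T},$$

*then with probability tending to 1 the procedure reports every pair in $E$.*

**Proof.** Work on the event that the correlations are accurate. The sum $b_j$ has at most $T^{d+1}$ terms, so Minkowski's inequality gives

$$b_j^{1/p}\le(b_j^*)^{1/p}+T^{(d+1)/p-\gamma}.$$

Since $b_j^*\ge1$, we have $b_j\le(1+o(1))b_j^*$ uniformly in $j$. The same holds for $a_i$. Every score in $E$ is therefore at least $(1-o(1))\rho^{2p}/\Gamma$.

As $c\le8\sqrt{mn/T}$, these scores eventually exceed $c/(q|E|)$. The selected $k$ is then at least $|E|$, and all of $E$ is reported. ∎

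**Definition.** A jointly stationary system has a *core of size* $(f_X,f_Y)$ if it consists of three mutually independent parts:

- the core, which contains fractions $f_X>0$ and $f_Y>0$ of the two families;
- the other $X$ series;
- the other $Y$ series.

The core has $J$ *groups* if it splits into $J$ mutually independent sets, each with $g_X$ of the $X$ series and $g_Y$ of the $Y$ series.

**Corollary.** *Under the growth and accuracy assumptions of Theorem 4, let the core have $J$ groups, within which every $|\rho_{ij}|\ge\rho$. Suppose $\sum_{s}|\mathrm{corr}(Y^j_0,Y^{j'}_s)|^p\le\tau$ for all $j,j'$ in the core. If*

$$\sqrt{f_Xf_YT}\ge\frac{9\sqrt\tau}{q\rho^{2p}},$$

*then with probability tending to 1 every dependent pair is reported.*

**Proof.** There are $Jg_Xg_Y$ dependent pairs, and we may take $\Gamma^2=g_Xg_Y\tau$. Since $J\sqrt{g_Xg_Y}=\sqrt{f_Xf_Ymn}$, the displayed condition is that of Theorem 4. ∎

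The accuracy assumption holds for every $\gamma<1/2$ in the following setting, among others.

**Lemma 5.** *Suppose the series are uniformly bounded, with variances uniformly bounded away from zero. Suppose also that, for a fixed $\ell$, the system up to time 0 is independent of the system after time $\ell$. Then there is a constant $C$ such that, with probability tending to 1, all sample correlations between a central segment and a segment shifted by at most $N$ are within $\delta=C\sqrt{\log(mnT)/T}$ of their population values.*

**Proof.** Each correlation is a function of five averages, whose terms depend only on times $t$ and $t+s$. Join two terms if they involve times within $\ell$ of each other. Each term has at most $6\ell+2$ neighbors, so the terms split into $6\ell+3$ classes of mutually independent variables.

Apply Hoeffding's (1963) inequality to each class, and a union bound over the $O((m+n)^2T)$ averages. All the averages are then within $O(\sqrt{\log(mnT)/T})$ of their means. When this error is below a small constant, the variance bound makes the correlation a Lipschitz function of the averages. Otherwise the claim is trivial for large $C$. ∎

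For the lower bound, the members of each family share a value set and are listed in uniformly random order. We show that pairwise independent series can imitate any small core. Like the extremal example of Harris (2020), the construction uses periodic sequences with random phase.

**Lemma 6.** *Let $Q$ be the law of the record of a randomly ordered system with a core of size $(f_X,f_Y)$. Put $\varepsilon=\sqrt{2Tf_Xf_Y}$. There is a mixture $Q_0$ of record laws of jointly stationary systems, in each of which every pair $(i,j)$ is null, such that*

$$Q_0\ge\frac{Q}{2(1+\varepsilon)^2}.$$

**Proof.** Let $P=2T$. Draw the core at times $0,\dots,P-1$, call the result $z$, and extend it with period $P$. We hold $z$ fixed until the last step.

We describe an $X$ series by a *label*. The label $(u,s)$, with $s\in\mathbb Z/P\mathbb Z$, means the $u$th $X$ series of $z$ advanced by $s$ steps. The label $*$ means a draw from the law of a uniformly chosen $X$ series outside the core. Labels for $Y$ series are defined likewise.

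*The imitating system.* Advance all of $z$ by one uniformly random $s$. Draw the other series from their true laws, and order each family randomly. This system is jointly stationary. For any $(i,j)$, the labels of $X^i$ and $Y^j$ have the law

$$\pi(*,*)=(1-f_X)(1-f_Y),\qquad\pi\big((u,s),(v,s')\big)=\frac{I(s=s')}{mnP},$$

$$\pi\big((u,s),*\big)=\frac{1-f_Y}{mP},\qquad\pi\big(*,(v,s')\big)=\frac{1-f_X}{nP}.$$

Given the labels, the two series are independent, with the laws that their labels describe.

*A dominating product measure.* For $\beta,\beta'\ge1$ with $\beta\beta'=P$, define weights on labels by

$$w(*)=1-f_X,\quad w(u,s)=\frac\beta{mP},\qquad w'(*)=1-f_Y,\quad w'(v,s')=\frac{\beta'}{nP}.$$

Comparing the four cases shows that $w\otimes w'\ge\pi$. The total weights are $|w|=1-f_X+f_X\beta$ and $|w'|=1-f_Y+f_Y\beta'$.

We can make both totals at most $1+\varepsilon$. By symmetry, assume $f_Y\le f_X$. If $f_YP\ge f_X$, take $\beta=\sqrt{Pf_Y/f_X}$, so that $f_X\beta=f_Y\beta'=\varepsilon$. Otherwise take $\beta=1$, so that $|w|=1$ and $f_Y\beta'=f_YP\le\varepsilon$.

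Put $\theta=1/(|w||w'|)\ge(1+\varepsilon)^{-2}$. Then $\theta(w\otimes w'-\pi)$ is a nonnegative measure of mass $1-\theta$. This mass is positive, since $\pi$ vanishes when $s\ne s'$.

*The compensating system.* Draw two labels from this measure, normalized. Given the labels, draw one $X$ series and one $Y$ series independently. Set every $X^i$ equal to the first and every $Y^j$ equal to the second. The label law is unchanged when both phases increase by 1, so this system is also jointly stationary.

*The mixture.* Use the imitating system with probability $\theta$, and the compensating system otherwise. For every $(i,j)$, the labels now have the product law $\theta\,w\otimes w'$. Hence $X^i$ and $Y^j$ are independent.

Finally, let $Q_0$ be the record law averaged over $z$. With probability at least $\theta/2$, the imitating system is used and $s\in\{0,\dots,T\}$. The record then shows times $s,\dots,s+T-1$ of the original core, without wrapping around. By stationarity, its conditional law is $Q$. ∎

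Taking $m=n=1$ gives the floor mentioned in the introduction. A p-value that is valid for all independent stationary series is at most $\alpha$ with probability at most $2(1+\sqrt{2T})^2\alpha\le12T\alpha$, under any jointly stationary alternative. A given pair therefore appears in a Benjamini–Hochberg list of length at most $k$ with probability at most $12Tqk/(mn)$.

**Theorem 7.** *Let a possibly randomized procedure have FDR at most $q$ for every jointly stationary system. Apply it to a randomly ordered system with a core of size $(f_X,f_Y)$, and put $\varepsilon=\sqrt{2Tf_Xf_Y}$. Whatever the law of the core, the probability that any pair is reported is at most*

$$2q(1+\varepsilon)^2.$$

*If the core has $J\ge2\varepsilon$ groups and $f_X,f_Y\le1/2$, this probability is also at most $5q+36q\varepsilon$.*

**Proof.** When every pair is null, the FDR is the probability of making any report. This probability is thus at most $q$ under $Q_0$, and Lemma 6 gives the first bound.

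For $\varepsilon<1/2$ the second bound follows from the first, so assume $\varepsilon\ge1/2$. Give each reported pair the weight $1/|R|$, where $R$ is the reported set. The probability of any report is the expected total weight. Pairs that do not lie within a group are null, so their expected weight is at most $q$.

Select $J'=\lceil J/(2\varepsilon)\rceil$ groups uniformly at random. Condition on the selection and on the positions of the unselected groups. The remaining series form a randomly ordered subsystem, with core fractions at most $2f_XJ'/J$ and $2f_YJ'/J$. Its value of $\varepsilon$ is therefore at most $2\varepsilon J'/J\le2$.

Apply Lemma 6 to this subsystem, and append the unselected groups independently. In the resulting systems every pair of the subsystem is null, so those pairs have expected weight at most $q$. By the domination in Lemma 6, their expected weight under the original law is at most $18q$.

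The selection is independent of the original data and ordering. A pair within a group belongs to the subsystem with probability $J'/J\ge1/(2\varepsilon)$. Pairs within groups consequently have expected weight at most $36q\varepsilon$. ∎

If $q\le0.05$, $J\ge1/q$ and $\sqrt{f_Xf_YT}\le1/(300q)$, the second bound is below $1/2$. This is the lower threshold stated in the main text.

**Corollary.** *Consider one jointly stationary population of $m$ series in random order. Suppose all but $v$ are independent of one another and of those $v$, and let $b=\lfloor(m-v)/2\rfloor\ge1$. A procedure that controls FDR over unordered pairs at level $q$, for all jointly stationary populations, makes a report with probability at most*

$$q+4q\left(1+\frac vb\sqrt{T/2}\right)^2.$$

**Proof.** Assign each of the $v$ series to an $X$ or $Y$ family by a fair coin. Divide the others so that each family receives at least $b$. Then $f_Xf_Y\le v^2/(4b^2)$, so $\varepsilon\le(v/b)\sqrt{T/2}$.

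Condition on the assignment and on the set of positions occupied by each family. As in Theorem 7, Lemma 6 bounds the expected weight of reports that cross between the families by $2q(1+\varepsilon)^2$. (If all $v$ series fall in one family, no pair among them crosses and the bound is not needed.) A report among the $v$ series crosses with probability $1/2$. All other reports are null and have expected weight at most $q$. ∎

The systems in Lemma 6 are not ergodic. However, the first bound of Theorem 7 also holds for procedures that are valid only when each family is separately stationary and geometrically mixing. To see this, fix $z$ and give each family an independent clock that ticks with probability $\eta$ per step. At each tick, replace the family by a fresh independent copy. Couple the two copies in force at time 0 as in the lemma.

Each family is now stationary and geometrically mixing, and every pair remains null. The record is unchanged with probability at least $(1-\eta)^{2T}$. Letting $\eta\to0$ recovers the bound.

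It remains to treat the linking test. We use the following result (Harris, 2020, corollary to Theorem 2). Let $Y$ be stationary and independent of $X$. Let $U_s$ be a fixed real function of the central segment of $X$ and the segment of $Y$ shifted by $s$. Then

$$\mathbb P\Big(\sum_{s=-N}^NI(U_s\ge U_0)\le M\Big)\le\frac M{N+1}. \tag{3}$$

**Theorem 8.** *Suppose the $Y$ family is jointly stationary and all the series are partitioned into mutually independent blocks. The probability that some link joins different blocks is at most $\alpha$.*

*Suppose also that the assumptions of Lemma 5 hold, that $V_{ij}(s)$ is the absolute Pearson correlation, and that $\alpha(N+1)\ge4(2\ell+1)$. Then with probability tending to 1, every pair with $|\rho_{ij}|>2\delta$ is linked.*

**Proof.** Color the blocks red or blue by independent fair coins. Let $U_s$ be the maximum of $V_{ij}(s)$ over red $X^i$ and blue $Y^j$. Let $G$ be the event that such a pair exists and that $U_s\ge U_0$ for at most $\alpha(N+1)/4$ shifts. Given the colors, the red $X$ series are jointly independent of the blue $Y$ series. By (3), $\mathbb P(G)\le\alpha/4$.

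If some link joins different blocks, let $(i,j)$ be the first such link in a fixed ordering. Given the data, $X^i$ is red and $Y^j$ is blue with probability $1/4$. In that case $U_0\ge V_{ij}(0)$ and $U_s\le W_s$ for all $s$, so $G$ occurs. The probability of a false link is therefore at most $4\,\mathbb P(G)\le\alpha$.

For the second claim, all population correlations vanish at shifts $|s|>\ell$. On the event in Lemma 5, $W_s\le\delta$ at these shifts, whereas $V_{ij}(0)>\delta$. At most $2\ell+1$ shifts are counted, so the pair is linked. ∎
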